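# One State at a Time: Revisiting the Convergence of Frank-Wolfe Policy Optimization via State-Wise Telescoping

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe policy optimization (FWPO) handles action constraints in reinforcement learning by taking a separate Frank-Wolfe step at every state. Lin et al. (2021) showed that tabular FWPO improves the policy monotonically and that its squared Frank-Wolfe gaps have a bounded sum. Their proof relies on second-derivative estimates for the value function and on the policy gradient theorem. We give a short proof that needs neither, by showing that the squared gap at each state is paid for by the increase of the value at that same state. This one inequality yields both conclusions, with the original learning rate and constant, under weaker regularity assumptions.

## 1 Introduction

Many control problems restrict the actions available at each state: a link has limited capacity, and a motor has limited torque. Action-constrained reinforcement learning (RL) seeks to improve a policy while respecting such restrictions at every iteration. For this purpose, Lin et al. (2021) introduced Frank-Wolfe policy optimization (FWPO). Their main theorem, Proposition 2 of that paper, states that tabular FWPO never decreases the value of any state and approaches stationarity at the rate $O(T^{-1/2})$.

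The existing proof treats these two claims separately. Monotonicity comes from the smoothness of the $Q$-function in the action and the performance difference lemma. The rate comes from a second ascent argument, applied to the averaged objective $J_\mu$. That argument needs the deterministic policy gradient theorem and the joint smoothness of $J_\mu$. The latter takes four lemmas, which differentiate a matrix inverse twice and bound the resulting terms.

This work arises because progress is measured by a Taylor expansion in all the policy parameters at once. We measure it at the state where it is made:

- A Frank-Wolfe step at a state produces an advantage of at least a constant times the squared gap there.
- Since these advantages are all non-negative, the value of each state rises by at least its own advantage. Values are bounded, so the squared gaps are summable.

The second step is classical policy improvement, used in the way Ju and Lan (2022) use it for policy mirror descent.

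**Our Contributions.**

- We derive the whole theorem from one state-wise inequality, which also bounds the gaps at each individual state.
- The original proof uses two smoothness properties of the constant $L$ in the learning rate. We show that either one suffices. One of them takes a line to verify, so FWPO can be analyzed without differentiating the value function in the policy. The other, which appears in the original statement, is handled by changing the policy at a single state.
- The original proof takes for granted that the iterates remain feasible. We show that the theorem needs this, and that it holds whenever $L$ exceeds an explicit threshold.

## 2 Preliminaries

Consider a Markov decision process with a set $\mathcal S$ of $M<\infty$ states, transition probabilities $p$, rewards $r(s,a)\in[0,1]$, and discount factor $\gamma\in(0,1)$. The feasible actions at $s$ form a non-empty compact convex set $\mathcal C(s)\subseteq\mathbb R^N$. A feasible tabular policy is a point $\theta\in\Theta:=\prod_s\mathcal C(s)$, which plays $\theta(s)$ at state $s$. Its expected discounted return from $s$ is $V(s;\theta)$. Its $Q$-function and advantage function are

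$$
Q(s,a;\theta)=r(s,a)+\gamma\sum_{x\in\mathcal S}p(x|s,a)V(x;\theta),\qquad A(s,a;\theta)=Q(s,a;\theta)-V(s;\theta). \tag{1}
$$

Both $V$ and $Q$ lie in $[0,\frac1{1-\gamma}]$, and $A(s,\theta(s);\theta)=0$. For a distribution $\nu$ on $\mathcal S$, let $J_\nu(\theta):=\sum_s\nu(s)V(s;\theta)$.

**Notations.** We write $D_s$ for the Euclidean diameter of $\mathcal C(s)$, and $D_{\max}:=\max_sD_s$. We fix a restarting distribution $\mu$ with $\mu_{\min}:=\min_s\mu(s)>0$. Note that $M\le1/\mu_{\min}$. Derivatives on a non-open set are taken within that set.

### 2.1 Performance Difference

Let $P_\theta(s,x):=p(x|s,\theta(s))$ and $r_\theta(s):=r(s,\theta(s))$. The vector of values is $V_\theta=W_\theta r_\theta$, where $W_\theta:=\sum_{t\ge0}\gamma^tP_\theta^t=(I-\gamma P_\theta)^{-1}$. The series shows that

$$
W_\theta(s,x)\ge0,\qquad 1\le W_\theta(s,s)\le\frac1{1-\gamma}. \tag{2}
$$

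For two policies, $V_{\theta'}-V_\theta=W_{\theta'}\big(r_{\theta'}-(I-\gamma P_{\theta'})V_\theta\big)$. In coordinates, this is the performance difference identity (Kakade and Langford, 2002):

$$
V(s;\theta')-V(s;\theta)=\sum_{x\in\mathcal S}W_{\theta'}(s,x)\,A(x,\theta'(x);\theta). \tag{3}
$$

### 2.2 Frank-Wolfe Policy Optimization

Given $\theta_0\in\Theta$ and $L>0$, iteration $k$ of FWPO performs two operations at every state $s$.

- **Find a direction.** Compute the *state-wise gap*
$$
g_k(s):=\max_{c\in\mathcal C(s)}\big\langle c-\theta_k(s),\,\nabla_aQ(s,a;\theta_k)|_{a=\theta_k(s)}\big\rangle,
$$
and let $c_k(s)$ be any maximizer.
- **Take a step.** Set
$$
\theta_{k+1}(s)=\theta_k(s)+\alpha_k(s)\big(c_k(s)-\theta_k(s)\big),\qquad \alpha_k(s)=\frac{(1-\gamma)\mu_{\min}}{LD_s^2}\,g_k(s). \tag{4}
$$
If $D_s=0$, then $g_k(s)=0$ and we set $\alpha_k(s)=0$.

As in any Frank-Wolfe method, (4) is meant to be a convex combination. We call a run *feasible* if $\alpha_k(s)\le1$ throughout. By induction, such a run has $\theta_k\in\Theta$ and $g_k(s)\ge0$ for all $k$ and $s$. Stationarity is measured by the *effective gap* $\mathcal G_k:=(\sum_sg_k(s)^2)^{1/2}$.

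## 3 State-Wise Convergence Analysis of FWPO

In this section, we specify the constant $L$, prove the convergence theorem, and then settle feasibility.

**Definition 1.** A function is *$L$-smooth* on a convex set if it is differentiable there and its gradient is $L$-Lipschitz in the Euclidean norm.

**Regularity Assumptions:**

**(A1)** For each $s$, the function $r(s,\cdot)$ is $L_r$-smooth on $\mathcal C(s)$.

**(A2)** For each $s$ and $x$, the function $p(x|s,\cdot)$ is $L_p$-smooth on $\mathcal C(s)$.

Lin et al. (2021) also assume that $p$ is twice differentiable with a uniformly bounded gradient. We omit these assumptions. Consider two conditions on $L$:

**(Q)** For each $s$ and each $\theta\in\Theta$, the function $Q(s,\cdot\,;\theta)$ is $L$-smooth on $\mathcal C(s)$.

**(V)** For each $s$, the function $V(s;\cdot)$ is $L$-smooth on $\Theta$.

Taking point masses and convex combinations shows that (V) holds exactly when $J_\nu$ is $L$-smooth on $\Theta$ for every $\nu$. Hence the constant in the original theorem satisfies (V) by its definition. The original proof uses both (Q) and (V).

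**Proposition 1.** *Under (A1)-(A2), condition (Q) holds for every $L\ge L_r+\frac{\gamma ML_p}{1-\gamma}$, and condition (V) holds for every sufficiently large $L$.*

The short proof is in Appendix A. This proposition only shows that suitable constants exist, and the proof of the main theorem does not use it.

**Proposition 2.** *Let $L>0$ satisfy either (Q) or (V). Along every feasible run of FWPO, $V(s;\theta_{k+1})\ge V(s;\theta_k)$ for all $k$ and $s$, and*

$$
\sum_{k=0}^\infty g_k(s)^2\le\frac{2LD_s^2}{(1-\gamma)^3\mu_{\min}}\qquad\text{for every }s. \tag{5}
$$

*Consequently,*

$$
\sum_{k=0}^\infty\mathcal G_k^2\le\frac{2LD_{\max}^2}{(1-\gamma)^3\mu_{\min}^2}, \tag{6}
$$

*so $\mathcal G_k\to0$ and $\min_{0\le k\le T}\mathcal G_k=O(T^{-1/2})$.*

**Proof.** **(i) The advantage of one step.** Fix $k$ and $s$, and write $g=g_k(s)$ and $\alpha=\alpha_k(s)$. We claim that

$$
A(s,\theta_{k+1}(s);\theta_k)\ge\tfrac{1-\gamma}{2}\,\alpha g. \tag{7}
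$$

Both sides vanish if $g=0$, so assume $g>0$. For $t\in[0,1]$, put

$$
a_t:=\theta_k(s)+t\big(c_k(s)-\theta_k(s)\big),\qquad q(t):=A(s,a_t;\theta_k).
$$

Then $q(0)=0$, $q'(0)=g$, and the left side of (7) is $q(\alpha)$. Define a function $f$ as follows.

- Under (Q), let $f:=q$.
- Under (V), let $f(t):=V(s;\theta^t)-V(s;\theta_k)$, where $\theta^t$ plays $a_t$ at $s$ and agrees with $\theta_k$ elsewhere. Only the term $x=s$ survives in (3), so $f(t)=W_{\theta^t}(s,s)\,q(t)$.

In either case $f'$ is $LD_s^2$-Lipschitz, and $f(t)=w(t)q(t)$ with $1\le w(t)\le\frac1{1-\gamma}$. For small $t>0$ we have $q(t)>0$ and hence $f(t)\ge q(t)$. As $f(0)=q(0)=0$, this gives $f'(0)\ge g$. Integrating $f'(t)\ge g-LD_s^2t$ yields

$$
f(t)\ge gt-\tfrac12LD_s^2t^2,\qquad t\in[0,1]. \tag{8}
$$

By (4), $LD_s^2\alpha\le g$, so $f(\alpha)\ge\alpha g/2$. Dividing by $w(\alpha)\le\frac1{1-\gamma}$ proves (7).

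**(ii) From advantage to value.** Apply (3) with $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. By (2) and (7), every term is non-negative. Keeping the term $x=s$, whose weight is at least $1$, we get

$$
V(s;\theta_{k+1})-V(s;\theta_k)\ \ge\ \tfrac{1-\gamma}{2}\,\alpha_k(s)g_k(s)\ \ge\ 0. \tag{9}
$$

In particular, the policies improve monotonically.

**(iii) Telescoping.** If $D_s=0$, then (5) is trivial. Otherwise, substitute (4) into (9) and sum over $k$. Since values lie in $[0,\frac1{1-\gamma}]$,

$$
\frac{(1-\gamma)^2\mu_{\min}}{2LD_s^2}\sum_{k=0}^\infty g_k(s)^2\le\frac1{1-\gamma},
$$

which is (5). Summing (5) over the $M\le1/\mu_{\min}$ states gives (6). Thus $\mathcal G_k\to0$, and $(T+1)\min_{k\le T}\mathcal G_k^2$ is at most the right side of (6). $\square$

**Remark 1.** Under (Q) we have $w\equiv1$, so $(1-\gamma)^3$ improves to $(1-\gamma)^2$ in (5) and (6). In this case the entire analysis, including the choice of $L$, takes no derivative with respect to the policy.

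**Remark 2.** Feasibility is not a new restriction. Lin et al. (2021) treat it as a property of the algorithm and use it through the bound $\|c_k(s)-\theta_k(s)\|_2\le D_s$. Appendix B shows that the theorem can fail if steps larger than one are allowed. The next result rules out such steps.

**Proposition 3.** *Suppose that $L$ satisfies (Q) or (V), and that $LD_s^2\ge2$ whenever $D_s>0$. Then every run of FWPO is feasible.*

**Proof.** Suppose inductively that $\theta_k\in\Theta$, and consider a state with $g_k(s)>0$. The derivation of (8) did not use $\alpha\le1$. At $t=1$ it gives $g_k(s)\le f(1)+\frac12LD_s^2$. Moreover, $f(1)\le\frac1{1-\gamma}$, being a difference of two numbers in $[0,\frac1{1-\gamma}]$. By (4), $\alpha_k(s)\le\frac1{LD_s^2}+\frac12\le1$. States with zero gap do not move, so $\theta_{k+1}\in\Theta$. $\square$

Together, Propositions 1-3 show that under (A1)-(A2) alone, the conclusions of Proposition 2 hold for every sufficiently large $L$, every $\theta_0\in\Theta$, and every $\mu$ of full support.

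## 4 Related Work

The relevant analyses fall into two groups. The first treats policy search as smooth non-convex optimization. Lacoste-Julien (2016) and Reddi et al. (2016) bounded the Frank-Wolfe gap for non-convex objectives, and (8) is the standard one-step estimate of that literature. Agarwal et al. (2019) proved smoothness of value functions by differentiating the inverse of the Bellman system. Lin et al. (2021) combined these tools with the deterministic policy gradient of Silver et al. (2014) to obtain (6). Xu et al. (2021) later accelerated the direction search in FWPO. We are not aware of an earlier simplification of the proof of (6).

The second group builds on policy improvement (Howard, 1960; Kakade and Langford, 2002). Bhandari and Russo (2021) analyzed Frank-Wolfe as soft policy iteration for finitely many actions, where $Q$ is linear on a simplex. The closest work is that of Ju and Lan (2022, Section 3.1). For policy mirror descent with non-convex $Q$-functions, they bound the change in value at each state by the advantage there and then telescope. Steps (ii) and (iii) apply their argument to FWPO. They assume a curvature bound on $Q$, whereas step (i) also works from (V) alone. This is what lets us cover the theorem as originally stated, with its exact constant.

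Two further ideas have precedents for finite action sets. Policies that differ at one state are the subject of the line theorem of Dadashi et al. (2019). Writing values as rational functions by Cramer's rule, as in Appendix A, is a standard device; see, for example, Müller and Montúfar (2022).

## 5 Conclusion

The policy improvement property and the convergence rate of tabular FWPO both follow from the single inequality (9). Its proof needs only the Bellman equation and a quadratic bound in one variable. The argument recovers the guarantee of Lin et al. (2021) and refines it to each state.

## A Proof of Proposition 1

**For (Q):** By (1), $Q(s,\cdot\,;\theta)$ is an $L_r$-smooth function plus $M$ functions that are $L_p$-smooth, each weighted by a constant in $[0,\frac\gamma{1-\gamma}]$. This gives the stated bound, as Lin et al. (2021) also observed.

**For (V):** Let $\mathcal F$ be the class of functions with a Lipschitz gradient on $\Theta$. Since $\Theta$ is compact and convex, each $u\in\mathcal F$ and its gradient are bounded and Lipschitz. If $u$ has no zero, then $|u|$ is also bounded away from zero. The rules

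$$
\nabla(uv)=u\nabla v+v\nabla u,\qquad \nabla(1/u)=-\nabla u/u^2
$$

therefore show that the vector space $\mathcal F$ is closed under products and under reciprocals of nowhere-zero members.

By (A1)-(A2), the entries of $r_\theta$ and $P_\theta$ belong to $\mathcal F$. By Cramer's rule, $V(s;\theta)$ is a polynomial in these entries divided by $\det(I-\gamma P_\theta)$, which never vanishes. Hence $V(s;\cdot)\in\mathcal F$ for each of the finitely many states, and (V) holds for all large $L$. $\square$

## B Why Feasibility Is Needed

Take a single state, $\gamma=\frac12$, and $r(a)=\frac12(1+\sin a)$ for $a\in\mathbb R$. Let $\mathcal C=[0,D]$ with $0<D<\frac14$. Then $V(\theta)=1+\sin\theta$ and $\nabla_aQ=\frac12\cos a$, so $L=1$ satisfies both (Q) and (V), even on all of $\mathbb R$.

Starting from $\theta_0=0$, rule (4) gives $\alpha_0=\frac1{4D}>1$ and

$$
\theta_1=\frac14,\qquad \theta_2=\frac14+\frac{(\frac14-D)^2\cos\frac14}{4D^2}.
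$$

As $D$ ranges over $(0,\frac14)$, the point $\theta_2$ takes every value in $(\frac14,\infty)$. Choosing $D$ so that $\theta_2=\pi$ gives $V(\theta_2)=1<V(\theta_1)$. Smoothness alone therefore does not guarantee policy improvement once the iterates leave the feasible set.
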